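\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\setlist[enumerate]{label=(\roman*),noitemsep}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W_2}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}

\title{A short proof that ResNet-like Neural Networks\\
approximate Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miranda, Sch\"utte, Sommer and Eigel bounded the size of a ResNet-like
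network that samples a smooth, strongly log-concave distribution to a given
accuracy in Wasserstein-$2$ distance. We give a short, self-contained proof
of their theorem. It rests on one recursion, which compares the network with
the stationary Langevin process, so that a tail estimate is needed only for
the target. If the drift can be approximated only on a ball, we clip the input
of the approximating network and add a linear restoring term. This takes one
additional ReLU layer and preserves the contraction rate of the gradient step.
As a by-product, the restriction to condition numbers below $\sqrt2$ is
removed.
\end{abstract}

\noindent\textit{\textbf{2020 Mathematics Subject Classification}}
65C05, 65C30, 60H35, 68T07

\section{Introduction and scope}

Langevin Monte Carlo (LMC) samples from an unnormalized density by alternating
gradient steps with Gaussian increments. When the gradient is replaced by a
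neural network, the whole algorithm becomes a deep residual network. Miranda,
Sch\"utte, Sommer and Eigel \cite[Theorem~1.3]{MSSE} showed that such a network
retains the Wasserstein error bound of LMC, up to a prescribed tolerance, with
residual blocks whose size is independent of the number of steps. The purpose
of this work is to prove their theorem by simpler means.

\subsection{Related work}

\paragraph{Deep Neural Networks}
The architecture, the assumptions and the error bound studied here are those
of \cite{MSSE}, which contains the only earlier proof known to us. To pass from
a local approximation of the drift to a global one, that proof bounds the
output of the network and multiplies it by an approximate indicator function,
using the product networks of Yarotsky \cite{Yar}. We clip the input instead.
Clipping by a ReLU layer is a common device, see e.g.\ \cite{IHAJ}. The drift
we obtain is, up to sign and scaling, the normal map of Robinson \cite{Rob}
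from the theory of variational inequalities.

\paragraph{Sampling and Langevin Monte Carlo}
Coupling LMC with the stationary diffusion is the method of Durmus and
Moulines \cite{DM} and Dalalyan \cite{Dal}. Dalalyan and Karagulyan
\cite[Theorem~4]{DK} applied it to biased gradients, and our recursion is a
variant of theirs. Controlling increments by time reversal goes back at least
to Lyons and Zheng \cite{LZ}; see \cite{Qin} for a recent use in sampling.
Projections onto convex sets occur in the Langevin schemes of \cite{BEL,LDA},
in the latter to stabilize a learned drift. Linearly growing gradient errors
are treated through second moments in \cite{NRRV}. Sharper discretization
bounds are now available \cite{DK26,PW}, but they do not address drifts that
are accurate only on a ball, and we do not need them.

\subsection{Methodology}

The target is the probability measure
$\mathrm d\mu_\infty\propto e^{-V(x)}\dd x$ on $\R^d$. We write $|\cdot|$,
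$|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^2$-, $\ell^1$- and
$\ell^\infty$-norms, and $\cR\phi$ for the function realized by a fully
connected neural network (FCNN) $\phi$.

\begin{assumption}\label{ass:V}
The potential $V\in\mathcal C^1(\R^d)$ is $m$-strongly convex and $\nabla V$ is
$M$-Lipschitz, where $0<m\le M$. Its minimizer is denoted by $x^*$.
\end{assumption}

\begin{assumption}\label{ass:NN}
One of the following families of networks is available.
\begin{enumerate}
\item For each $\varepsilon>0$, an FCNN $\phi$ with $N(d,\varepsilon,m,M)$
parameters such that $|\nabla V(x)+\cR\phi(x)|\le\varepsilon(1+|x|)$ on $\R^d$.
\item For each $\varepsilon,r>0$, a ReLU FCNN $\phi$ with
$N(d,r,\varepsilon,m,M)$ parameters and depth $L(d,r,\varepsilon,m,M)$ such
that $|\nabla V(x)+\cR\phi(x)|_\infty\le\varepsilon/\sqrt2$ for $|x|\le r$.
\end{enumerate}
\end{assumption}

The analysis in \cite{MSSE} integrates the drift error against the law of each
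iterate. These laws depend on the network, and their tails are controlled
uniformly in time with the Lyapunov function of Altschuler and Talwar
\cite{AT}. In case (ii) this approach leads to the condition $M<\sqrt2m$.

We avoid that step. In case (i) only the second moment of an iterate is
needed, and the Wasserstein bound for that iterate already supplies it. In case
(ii) we use the drift
\begin{equation}\label{eq:f}
 f(x)=\cR\phi(Px)-\frac{M+m}{2}\,(x-Px),
\end{equation}
where $P$ is the projection onto a cube. Up to the error of $\phi$ on the cube,
$x\mapsto x+hf(x)$ contracts all of $\R^d$ by the factor $1-mh$. The cost of
clipping can therefore be evaluated along the stationary process, whose law is
always $\mu_\infty$.

\subsection{Contribution}
\begin{itemize}
\item Both cases are derived from one recursion (Theorem~\ref{thm:pert}).
The proof uses no variance proxies of the iterates, Lyapunov functions, Bessel
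function estimates or approximate multiplication.
\item The discretization error of LMC, which \cite{MSSE} quotes from
\cite{DK}, is bounded along the way. Besides It\^o's formula, we only quote the
classical reversibility of the Langevin process.
\item The condition $M<\sqrt2m$ is removed, the accuracy required in case (i)
is relaxed from order $\varepsilon/d$ to order $\varepsilon/\sqrt d$, and the
parameter count in case (ii) becomes smaller.
\end{itemize}

\subsection{Main result}

For an initial distribution $\mu_0$ with finite second moment, put
\[
 S=|x^*|+2\sqrt{d/m}+\W(\mu_\infty,\mu_0)+2\sqrt{Md}/m .
\]
If $\mu_0$ is sub-Gaussian with variance proxy $\sigma_0^2$, then
$S\in\cO(\sqrt d)$, see Section~\ref{sec:tails}. Unless stated otherwise,
constants in $\cO(\cdot)$ depend only on $m$, $M$, $\sigma_0$ and $|x^*|$.
(The proofs in \cite{MSSE} take $x^*=0$.) We write $t_+=\max\{t,0\}$ and
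$\ln_+t=(\ln t)_+$.

\begin{theorem}[Main convergence result]\label{thm:main}
Let $V$ satisfy Assumption~\ref{ass:V} and let $\mu_0$ have finite second
moment. Let $\varepsilon>0$, $h\in(0,\frac2{m+M})$ and $K\in\N$, and abbreviate
\[
 N_r=N(d,r,\sqrt2\varepsilon/\sqrt d,m,M),\qquad
 L_r=L(d,r,\sqrt2\varepsilon/\sqrt d,m,M).
\]
In each case below there is a ResNet-like network $\Psi$ with $K$ blocks whose
output law $\mu^\Psi$ satisfies
\begin{equation}\label{eq:main}
 \W(\mu_\infty,\mu^\Psi)\le(1-mh)^K\W(\mu_\infty,\mu_0)
 +\frac{7\sqrt2}{6}\frac Mm\sqrt{hd}+\frac{1-(1-mh)^K}{m}\,\varepsilon .
\end{equation}
\begin{enumerate}
\item Under Assumption~\ref{ass:NN}\,(i), $KN(d,c\varepsilon,m,M)$ parameters
suffice, for any $0<c\le(1+S+\varepsilon/m)^{-1}$.
\item Under Assumption~\ref{ass:NN}\,(ii), $K(3N_r+2dL_r+8d)$ parameters
suffice, where
\begin{equation}\label{eq:radius}
 r=|x^*|+2\sqrt{\frac dm\Big(d+\ln_+\frac{2}{mhd}\Big)} .
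\end{equation}
\item Under Assumption~\ref{ass:NN}\,(ii), if $\mu_0$ is sub-Gaussian and
$\varepsilon\le1$, then $K\cdot\cO(N_r+dL_r)$ parameters also suffice for a
radius $r\in\cO\big(d(1+\ln(d^2\varepsilon^{-4})^{1/2})\big)$ that depends on
neither $h$ nor $K$.
\end{enumerate}
\end{theorem}

Let us compare this with \cite[Theorem~1.3]{MSSE}, which asserts
\eqref{eq:main} for sub-Gaussian $\mu_0$. Its first part has a constant
$c(d)\in\cO(d^{-1})$. In (i), the value $c=(1+S+1/m)^{-1}$ is of order
$d^{-1/2}$ and serves for all $\varepsilon\le1$. So does every smaller value,
such as $c/\sqrt d\in\cO(d^{-1})$. For large $\varepsilon$ our constant depends
on $\varepsilon$; the proof in \cite{MSSE} has the corresponding restriction
$c(d)\varepsilon\le m/2$.

Its second part assumes $M<\sqrt2m$ and allows
\[
 K\cdot\cO\Big(d\log\big(2d\max\{1,r\sqrt{M^2-m^2}\}/\varepsilon\big)
 +N_r+dL_r+2d^2\Big)
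\]
parameters, with $r$ of the order given in (iii) as $d\to\infty$ and
$\varepsilon\to0$. (The exponent of the logarithm is printed as $-1/2$ in
\cite[Theorem~1.3]{MSSE} and as $1/2$ in the detailed version
\cite[Theorem~6.4]{MSSE}.) For fixed $h$, the radius \eqref{eq:radius} is
$\cO(d)$ and does not depend on $\varepsilon$, so (ii) gives the claim with
either exponent. Item (iii) is a supplement, needed only if the constant in the
radius is to remain bounded as $h\to0$. In (i) and (ii) all blocks are
identical, while in (iii) their biases may differ.

\subsection{Structure of the paper}
Section~\ref{sec:def} fixes notation and states three elementary lemmas, and
Section~\ref{sec:res} recalls the architecture. The perturbation bound is
stated in Section~\ref{sec:pert} and applied to the two assumptions in
Sections~\ref{sec:lin} and~\ref{sec:loc}. Section~\ref{sec:con} concludes. All
proofs are collected in Appendix~\ref{app}.

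\section{Definitions and notation}\label{sec:def}

From now on Assumption~\ref{ass:V} holds, $\mu_0$ has finite second moment and
$0<h<\frac2{m+M}$.

\subsection{Langevin process and Wasserstein space}

For a random vector $Z$ let $\|Z\|=(\E|Z|^2)^{1/2}$. The distance
$\W(\mu,\nu)$ is the minimum of $\|Z-Z'\|$ over all couplings of $Z\sim\mu$ and
$Z'\sim\nu$. We split the gradient as
\[
 \nabla V(x)=ax+g(x),\qquad\text{where}\quad a=\frac{M+m}2,
 \qquad\text{and set}\quad \ell=\frac{M-m}2 .
\]
The first lemma is a standard fact of convex optimization.

\begin{lemma}[Splitting of the gradient]\label{lem:g}
The map $g$ is $\ell$-Lipschitz.
\end{lemma}

Let $W$ be a standard Brownian motion in $\R^d$, let $X_0\sim\mu_\infty$ be
independent of $W$, and let
\[
 X_t=X_0-\int_0^t\nabla V(X_s)\dd s+\sqrt2\,W_t .
\]
It is classical that this process is stationary and reversible. In particular
$X_t\sim\mu_\infty$, and $(X_0,X_t)$ has the same law as $(X_t,X_0)$; see
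\cite[Chapter~1]{BGL}.\footnote{This is usually stated for smooth $V$.
Mollification with an even, compactly supported kernel approximates both $V$
and $\nabla V$ uniformly. The initial laws then converge in total variation and
the paths converge by Gr\"onwall's lemma, so the statement holds under
Assumption~\ref{ass:V}.}

\begin{lemma}[Stationary increments]\label{lem:inc}
For $s,t\ge0$ we have $\|X_{s+t}-X_s\|\le\sqrt{2td}$.
\end{lemma}

\subsection{Tails of the target}\label{sec:tails}

The following bounds come from the familiar dilation argument for log-concave
measures.

\begin{lemma}[Tails of $\mu_\infty$]\label{lem:tail}
For every $\rho\ge0$,
\[
 \|X_0-x^*\|\le2\sqrt{d/m}
 \qquad\text{and}\qquad
 \E\big(|X_0-x^*|-\rho\big)_+^2\le\frac4m\,e^{\,d-m\rho^2/4}.
\]
\end{lemma}

The law of $Y_0$ is sub-Gaussian with variance proxy $\sigma_0^2$ if
$\E e^{\langle u,Y_0\rangle}\le e^{\sigma_0^2|u|^2/2}$ for all $u\in\R^d$. We use
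only the consequence $\|Y_0\|\le\sigma_0\sqrt d$. Together with
$\W(\mu_\infty,\mu_0)\le\|X_0\|+\|Y_0\|$ and Lemma~\ref{lem:tail}, it gives
$S\in\cO(\sqrt d)$.

\subsection{Neural networks}

An FCNN $\phi$ of depth $L\ge1$ is a list of affine maps $T_j(x)=A_jx+b_j$,
$j=0,\dots,L$. It has $L$ hidden layers and realizes
$\cR\phi=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_0$, where the
continuous activation $\sigma$ acts on each coordinate. For a ReLU network,
$\sigma(t)=t_+$. As in \cite{MSSE}, the number of parameters is the number of
nonzero entries of the $A_j$ and $b_j$.

\section{ResNet-like architectures}\label{sec:res}

Let $Y_0\sim\mu_0$ be independent of $W$, and let
$\xi_{k+1}=\sqrt2\,(W_{(k+1)h}-W_{kh})$.

\begin{definition}[ResNet-like network \cite{MSSE}]
A ResNet-like network $\Psi$ consists of FCNNs $\psi_0,\dots,\psi_{K-1}$ from
$\R^d$ to $\R^d$, called blocks. It maps $(Y_0,\xi_1,\dots,\xi_K)$ to $Y_K$,
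where $Y_{k+1}=Y_k+\cR\psi_k(Y_k)+\xi_{k+1}$. Its parameters are those of its
$K$ blocks, and $\mu^\Psi$ is the law of $Y_K$.
\end{definition}

We work with chains of the form
\begin{equation}\label{eq:chain}
 Y_{k+1}=Y_k+hf_k(Y_k)+\xi_{k+1},
\end{equation}
where the drifts $f_k\colon\R^d\to\R^d$ are continuous and grow at most
linearly, so that $\|Y_k\|<\infty$. If each $f_k$ is realized by an FCNN, then
multiplying its last affine map by $h$ gives a block of the same size. We call
the result the \emph{ResNet-like network with drifts $f_k$}.

\section{Perturbed Langevin Monte Carlo}\label{sec:pert}

For a $1$-Lipschitz map $P\colon\R^d\to\R^d$, define the reference drift
\begin{equation}\label{eq:F}
 F_P(x)=-\nabla V(Px)-a(x-Px)=-ax-g(Px).
\end{equation}
If $P$ is the identity, then $F_P=-\nabla V$. Our error bounds have the form
\[
 \cE_n(\eta)=(1-mh)^n\,\W(\mu_\infty,\mu_0)+\frac{1-(1-mh)^n}{m}\,(\beta+\eta),
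 \qquad \beta=\frac{2\sqrt2}{3}M\sqrt{hd}.
\]

\begin{theorem}[Perturbed LMC]\label{thm:pert}
Let $P$ be $1$-Lipschitz, $n\in\N_0$ and $\eta\ge0$. Suppose that the chain
\eqref{eq:chain} satisfies
\begin{equation}\label{eq:hyp}
 \|f_k(Y_k)-F_P(Y_k)\|+\ell\,\|X_0-PX_0\|\le\eta
\end{equation}
for all $0\le k<n$. Then
\[
 \W(\mu_\infty,\operatorname{Law}(Y_n))\le\cE_n(\eta)
 \qquad\text{and}\qquad \|Y_n\|\le S+\eta/m .
\]
\end{theorem}

The second term in \eqref{eq:hyp} is the price of replacing $-\nabla V$ by
$F_P$. It depends only on $P$ and the target, and not on the chain.

\section{Approximation of Langevin Monte Carlo under linear error growth}
\label{sec:lin}

Under Assumption~\ref{ass:NN}\,(i), the moment bound in Theorem~\ref{thm:pert}
yields hypothesis \eqref{eq:hyp} for the next step. Induction gives the
following result.

\begin{theorem}[Globally approximated drift]\label{thm:lin}
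Let $\varepsilon>0$ and $0<c\le(1+S+\varepsilon/m)^{-1}$. Let $\phi$ be an FCNN
with $|\nabla V(x)+\cR\phi(x)|\le c\varepsilon(1+|x|)$ on $\R^d$. For every $K$,
the ResNet-like network $\Psi$ with drifts $f_k=\cR\phi$ satisfies
$\W(\mu_\infty,\mu^\Psi)\le\cE_K(\varepsilon)$.
\end{theorem}

\section{Approximation of Langevin Monte Carlo under local error constraints}
\label{sec:loc}

Let Assumption~\ref{ass:NN}\,(ii) hold and fix $\varepsilon>0$. Given a
tolerance $\tau>0$ for the clipping error, put
\begin{equation}\label{eq:rho}
 \rho=2\sqrt{\frac1m\Big(d+\ln_+\frac{M^2}{m\tau^2}\Big)},
 \qquad r=r(\tau)=|x^*|+\rho\sqrt d .
\end{equation}
Let $P$ be the projection onto the cube $x^*+[-\rho,\rho]^d$. It clips each
coordinate, is $1$-Lipschitz, and satisfies $|Px|\le r$. Let $\phi$ be the
network with $N_r$ parameters and depth $L_r$ provided by the assumption, so
that $|\nabla V(x)+\cR\phi(x)|_\infty\le\varepsilon/\sqrt d$ for $|x|\le r$.
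Define $f$ by \eqref{eq:f}.

\begin{proposition}[The clipped network]\label{prop:clip}
With these choices,
\begin{enumerate}
\item $|f(x)-F_P(x)|_\infty\le\varepsilon/\sqrt d$ for all $x\in\R^d$;
\item $\ell\,\|X_0-PX_0\|\le\tau$;
\item $f$ is realized by a ReLU FCNN of depth $L_r+1$ with at most
$3N_r+2dL_r+8d$ parameters.
\end{enumerate}
\end{proposition}

The first two items give \eqref{eq:hyp} without any information on the
iterates.

\begin{theorem}[Locally approximated drift]\label{thm:loc}
For every $\tau>0$ and every $K$, the ResNet-like network $\Psi$ with drifts
$f_k=f$ satisfies $\W(\mu_\infty,\mu^\Psi)\le\cE_K(\varepsilon+\tau)$.
\end{theorem}

The constant $\frac{2\sqrt2}3$ in $\beta$ is smaller than the constant
$\frac{7\sqrt2}6$ in \eqref{eq:main}. Spending the difference on $\tau$ gives
Theorem~\ref{thm:main}\,(ii).

One may instead apply Theorem~\ref{thm:loc} with $\varepsilon/\sqrt2$ in place
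of $\varepsilon$ and with $\tau=\varepsilon/4$. This gives \eqref{eq:main} with
identical blocks and a radius $r\in\cO(d+\sqrt{d\ln_+(1/\varepsilon)})$
independent of $h$, but with $N$ and $L$ evaluated at $\varepsilon/\sqrt d$
rather than $\sqrt2\varepsilon/\sqrt d$. Even this factor $\sqrt2$ can be
avoided, by correcting one coordinate of $f$ on one small cube in each step.

\begin{proposition}[Uniformity in the step size]\label{prop:unif}
Let $\mu_0$ be sub-Gaussian and $\varepsilon\le1$. There is a $\tau>0$,
independent of $h$ and $K$, such that
$r=r(\tau)\in\cO\big(d(1+\ln(d^2\varepsilon^{-4})^{1/2})\big)$ and some
ResNet-like network $\Psi$ with $K$ blocks of $\cO(N_r+dL_r)$ parameters each
satisfies $\W(\mu_\infty,\mu^\Psi)\le\cE_K(\varepsilon)$.
\end{proposition}

\section{Conclusion}\label{sec:con}

The expressivity theorem of \cite{MSSE} follows from a coupling with the
stationary Langevin process and one exponential moment of the target. The
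observation behind the local case is that clipping the argument of the
nonlinear part $g$ of the gradient does not increase its Lipschitz constant.
The contraction rate is therefore preserved for every condition number. As in
\cite{MSSE}, the result concerns the existence of networks, and the cost of
approximating $\nabla V$ itself enters through Assumption~\ref{ass:NN}.

\appendix
\section{Proofs of main results}\label{app}

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
If $V$ is smooth, the Jacobian $\nabla^2V-aI$ of $g$ is symmetric with
eigenvalues in $[m-a,M-a]=[-\ell,\ell]$. The general case follows by
mollification, which preserves the constants $m$ and $M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inc}]
By stationarity we may take $s=0$. It\^o's formula gives
\[
 \|X_t-X_0\|^2=2td-\int_0^t2\,\E\langle X_u-X_0,\nabla V(X_u)\rangle\dd u ;
\]
the stochastic integral has mean zero since $\|X_u-X_0\|\le2\|X_0\|<\infty$.
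Exchanging $X_0$ and $X_u$ by reversibility, and then using convexity, we get
\[
 2\,\E\langle X_u-X_0,\nabla V(X_u)\rangle
 =\E\langle X_u-X_0,\nabla V(X_u)-\nabla V(X_0)\rangle\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The function $U(z)=V(x^*+z)-V(x^*)$ is convex, with $U(0)=0$ and
$U(z)\ge\frac m2|z|^2$. Hence $U(z)-\frac m4|z|^2\ge\frac12U(z)\ge U(z/2)$, and
\[
 \E\,e^{m|X_0-x^*|^2/4}\le\frac{\int e^{-U(z/2)}\dd z}{\int e^{-U(z)}\dd z}
 =2^d\le e^d .
\]
The first claim follows by Jensen's inequality. The second follows from
$(t-\rho)_+^2\le(t^2-\rho^2)_+\le\frac4me^{m(t^2-\rho^2)/4}$ for $t\ge0$.
\end{proof}

\subsection{Perturbed Langevin Monte Carlo}

\begin{proof}[Proof of Theorem~\ref{thm:pert}]
The statement does not depend on how $X_0$ and $Y_0$ are coupled, so take an
optimal coupling, independent of $W$. Let $\Delta_k=Y_k-X_{kh}$. The Brownian
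increments cancel, and \eqref{eq:F} gives
\begin{align*}
 \Delta_{k+1}={}&(1-ah)\Delta_k-h\big(g(PY_k)-g(X_{kh})\big)
   +h\big(f_k(Y_k)-F_P(Y_k)\big)\\
  &+\int_0^h\big(\nabla V(X_{kh+t})-\nabla V(X_{kh})\big)\dd t .
\end{align*}
By Lemma~\ref{lem:g} and because $P$ is $1$-Lipschitz,
\[
 \|g(PY_k)-g(X_{kh})\|\le\ell\|PY_k-PX_{kh}\|+\ell\|PX_{kh}-X_{kh}\|
 \le\ell\|\Delta_k\|+\ell\|X_0-PX_0\| .
\]
By Lemma~\ref{lem:inc}, the integral has norm at most
$M\int_0^h\sqrt{2td}\dd t=h\beta$. Since $1-ah>0$ and $a-\ell=m$, hypothesis
\eqref{eq:hyp} yields
\[
 \|\Delta_{k+1}\|\le(1-mh)\|\Delta_k\|+h(\beta+\eta),\qquad 0\le k<n .
\]
Summing the geometric series gives $\|\Delta_n\|\le\cE_n(\eta)$, and hence the
first claim. For the second, $h<2/M$ implies $\beta\le2\sqrt{Md}$, so
Lemma~\ref{lem:tail} gives $\|Y_n\|\le\|X_0\|+\cE_n(\eta)\le S+\eta/m$.
\end{proof}

\subsection{Approximation under linear error growth}

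\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $P$ be the identity and $\eta=\varepsilon$. Suppose that \eqref{eq:hyp}
holds for all $k<n$, which is vacuous for $n=0$. By Theorem~\ref{thm:pert},
\[
 \|\cR\phi(Y_n)+\nabla V(Y_n)\|\le c\varepsilon(1+\|Y_n\|)
 \le c\varepsilon(1+S+\varepsilon/m)\le\varepsilon .
\]
This is \eqref{eq:hyp} for $k=n$. So \eqref{eq:hyp} holds for all $k$, and
Theorem~\ref{thm:pert} applies with $n=K$.
\end{proof}

\subsection{Approximation under local error constraints}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
(i) We have $f(x)-F_P(x)=\cR\phi(Px)+\nabla V(Px)$ and $|Px|\le r$.

(ii) The cube contains the ball of radius $\rho$ about $x^*$, so
$|x-Px|\le(|x-x^*|-\rho)_+$. By Lemma~\ref{lem:tail}, $\ell\le M/2$ and
\eqref{eq:rho},
\[
 \ell^2\|X_0-PX_0\|^2\le\frac{M^2}{m}\,e^{\,d-m\rho^2/4}\le\tau^2 .
\]

(iii) Let $p^\pm=x^*\pm(\rho,\dots,\rho)$. Take as first hidden layer
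\[
 u=\sigma(x-p^+),\qquad v=\sigma(p^--x),\qquad w=\sigma(x-p^-),
\]
which has at most $6d$ parameters. Then $Px=p^-+w-u$ and $x-Px=u-v$. Continue
with $\phi$, its first affine map being replaced by
$A_0w-A_0u+(A_0p^-+b_0)$. This computes $\cR\phi(Px)$ with at most $3N_r$
parameters, because $A_0p^-$ has no more nonzero entries than $A_0$. Since
$u,v\ge0$, they can be copied through the $L_r$ hidden layers of $\phi$ with
$2d$ parameters per layer. Adding $-a(u-v)$ to the output takes $2d$ more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
Proposition~\ref{prop:clip} gives $|f-F_P|\le\varepsilon$ everywhere and
$\ell\|X_0-PX_0\|\le\tau$. Apply Theorem~\ref{thm:pert} with
$\eta=\varepsilon+\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau=\frac{\sqrt2}{2}M\sqrt{hd}$. Then
$\beta+\tau=\frac{7\sqrt2}6M\sqrt{hd}$, so both $\cE_K(\varepsilon)$ and
$\cE_K(\varepsilon+\tau)$ are at most the right-hand side of \eqref{eq:main}.
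Item (i) now follows from Theorem~\ref{thm:lin}. Item (ii) follows from
Theorem~\ref{thm:loc} and Proposition~\ref{prop:clip}\,(iii), since
$M^2/(m\tau^2)=2/(mhd)$ turns \eqref{eq:rho} into \eqref{eq:radius}. Item (iii)
follows from Proposition~\ref{prop:unif}, which is proved next.
\end{proof}

\subsection{Supplement: uniformity in the step size}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
Put
\[
 \delta=\frac{\varepsilon}{\sqrt d},\qquad s=\frac{\delta}{4Md},\qquad
 B=S+\frac\varepsilon m,\qquad J=\Big\lceil\frac{2B}s\Big\rceil,\qquad
 \tau=\frac{\varepsilon}{4dJ^d}.
\]
None of these depends on $h$ or $K$. As $J\in\cO(d^2/\varepsilon)$, we have
$\ln(1/\tau)\in\cO(d(1+\ln(d^2\varepsilon^{-4})))$, so $r(\tau)$ has the stated
order. Take $P$ and $f$ for this $\tau$.

For $z\in\R^d$, define $f^z(x)$ by clipping the first coordinate of $f(x)$ to
$[y-\omega,y+\omega]$, where $y=F_P(z)_1$ and $\omega=M|x-z|_1$. By
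\eqref{eq:F}, $F_P$ is Lipschitz with constant $a+\ell=M$, so this interval
contains $F_P(x)_1$. Hence $|f^z-F_P|_\infty\le\delta$ still holds everywhere.
On the cube $z+[-s,s]^d$, the error in the first coordinate is at most
$2\omega\le\delta/2$.

Suppose that $f_0,\dots,f_{n-1}$ have been chosen so that \eqref{eq:hyp} holds
with $\eta=\varepsilon$. Then $\|Y_n\|\le B$ by Theorem~\ref{thm:pert}, so
$Y_n\in[-2B,2B]^d$ with probability at least $3/4$ by Chebyshev's inequality.
This set is covered by $J^d$ cubes of the form $z+[-s,s]^d$. One of them
contains $Y_n$ with probability at least $\frac34J^{-d}$, and for its center
$z$,
\[
 \|f^z(Y_n)-F_P(Y_n)\|^2\le d\delta^2-\tfrac34\delta^2\cdot\tfrac34J^{-d}
 \le\varepsilon^2-2\varepsilon\tau\le(\varepsilon-\tau)^2 .
\]
By Proposition~\ref{prop:clip}\,(ii), the choice $f_n=f^z$ gives
\eqref{eq:hyp} for $k=n$. Induction and Theorem~\ref{thm:pert} prove the error
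bound.

It remains to count parameters. The number
$\omega=M\sum_i(\sigma(x_i-z_i)+\sigma(z_i-x_i))\ge0$ is computed and copied
alongside $f$ with $\cO(d+L_r)$ parameters. One further hidden layer maps
$t=f(x)_1$ to $y-\omega+\sigma(t-y+\omega)-\sigma(t-y-\omega)$ and passes on each
other coordinate $t$ as $\sigma(t)-\sigma(-t)$. This doubles the last affine map
of $f$ and adds $\cO(d)$ parameters. Thus $f^z$ has $\cO(N_r+dL_r)$ parameters,
and only its biases depend on $z$.
\end{proof}

\end{document}
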